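# A Feynman–Kac formula for strongly coupled parabolic systems via time-symmetric forward-backward doubly stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use doubly stochastic equations to represent divergence-form parabolic systems whose principal part couples the components and is only measurable in time and space. For every linear system with bounded coefficients that satisfies the (stochastic) Legendre condition, the solution is exactly a conditional mean of the solution of one explicit Pardoux–Peng equation. For Lipschitz monotone nonlinear systems, including fully coupled deterministic forward-backward ones, the same construction recovers the solution with error $O(1/R)$, where $R$ is the amplitude of an auxiliary noise. For deterministic systems with nonzero flux this rate is sharp. If the forward-backward system has differentiable coefficients, the rescaled error is described by a linear stochastic PDE with two-point boundary conditions. An exact nonlinear formula holds when the coefficients are evaluated at conditional means. We apply the results to Dirichlet problems, elasticity, and linear-quadratic control with initial-terminal state constraints.

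**Keywords** Time-symmetric forward-backward doubly stochastic differential equations, Feynman–Kac formula, strongly coupled parabolic systems, state constraints.

**AMS** 60H30, 60H10, 35K40, 93E20

## 1 Introduction

Backward and forward-backward stochastic differential equations extend the Feynman–Kac formula to nonlinear parabolic systems [11, 13]. By adding a backward Itô integral, Pardoux and Peng [14] obtained backward doubly stochastic differential equations (BDSDEs), which represent stochastic PDEs (SPDEs). Sobolev solutions are treated in [1].

Peng and Shi [16] coupled a BDSDE with its time reversal. This gives the time-symmetric forward-backward doubly stochastic differential equation (FBDSDE)

$$
dx_t=F\,dt+G\,dW_t-z_t\,dB_t,\qquad -dy_t=f\,dt+g\,dB_t-q_t\,dW_t,
$$

where $x_0$ and $y_T$ are prescribed and the coefficients depend on $(x,z,y,q)$. Such systems arise as Hamiltonian systems [5]. Ji, Wei and Zhang [6] derived a maximum principle for them under initial-terminal state constraints. One motivation in [6, 19] is that control problems for SPDEs can be converted into control problems for FBDSDEs. It is therefore natural to ask which partial differential systems can be converted.

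In the representation formulas cited above, the second-order operator acts on each component separately. This is still so when it changes from line to line [15], when there is a matrix potential [3], and when its coefficients are measurable [9]. Cross-diffusion, elasticity and complex diffusion coefficients are left out. Already for $\partial_tu=c\Delta u$ with $c$ not real, the kernels do not define a countably additive measure on paths [4].

The closest earlier work is that of Stoica [18], continued for SPDEs in [12]. It interprets a divergence term through the forward-backward integral of Lyons and Zheng [10] along a single diffusion. That integral is defined for fields evaluated at the current position, so the unknown is a field and not an arbitrary adapted process. Stochastic models for particular cross-diffusion systems, with the solution entering the coefficients, appear in [2].

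In this paper we show that ordinary doubly stochastic equations reach non-diagonal principal parts. We drive the space variable by both noises:

$$
\Lambda_t=r+R\,(W_t+B_T-B_t).
$$

Consider, for instance, the system $-\partial_tu=\operatorname{div}(\mathsf a(t,r)\nabla u)$, $u(T)=\eta\in L^2$. Here $\mathsf a$ is any measurable field of linear maps on $k\times d$ matrices with $|\mathsf aQ|\le L|Q|$ that satisfies the Legendre condition $\langle \mathsf aQ,Q\rangle\ge\mu|Q|^2$. For every $R^2\ge L^2/\mu$, the equation

$$
y_t=\eta(\Lambda_T)+\int_t^T\big(I-R^{-2}\mathsf a(s,\Lambda_s)\big)q_s\,dB_s-\int_t^Tq_s\,dW_s
$$

satisfies the existence and uniqueness hypotheses of [14]. When $r$ is distributed according to Lebesgue measure, we prove that

$$
u(t,\Lambda_t)=\mathbb E[y_t\mid\Lambda_t].
$$

The difference between the coefficients of the two stochastic integrals acts as a flux, and Itô's formula becomes Green's formula. The contraction condition of [14] then corresponds to parabolicity. The monotonicity condition of [16] corresponds to monotonicity of a forward-backward parabolic system.

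Theorem 2.1 gives the exact formula for linear SPDE systems and an error bound $C/R$ for Lipschitz monotone ones. Theorem 2.2 treats fully coupled monotone deterministic systems and shows that the order $1/R$ is attained unless the fluxes vanish. Theorem 2.3 identifies the leading error term for differentiable coefficients. Thus, for nonlinear or fully coupled systems, we obtain an asymptotic representation by ordinary FBDSDEs. Theorem 2.4 gives an exact one, at the price of conditional means in the coefficients.

Two of our tools are classical: the random shift of the space variable (see [7]) and the continuation method of [16, 17].

Section 2.1 collects preliminaries, Section 2.2 formulates the problem, and Section 2.3 proves the main theorems. Section 3 contains applications to Dirichlet problems, to elasticity and complex coefficients, and to constrained linear-quadratic control.

## 2 The main problem

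### 2.1 Preliminaries

Fix $T>0$. Let $W,B,V$ be independent Brownian motions of dimensions $d,d,l$. The process $V$ is the noise of the system to be represented, and it is absent if that system is deterministic. Set
$$\mathcal F_t=\mathcal F^W_{0,t}\vee\mathcal F^B_{t,T}\vee\mathcal F^V_{t,T},$$
where each $\sigma$-field is generated by the increments on the indicated interval and is completed. Integrals in $dW$ are forward Itô integrals. Those in $dB$ and $dV$ are backward Itô integrals.

Let $\mathbb O$ be $\mathbb R^d$ with Lebesgue measure, or $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with normalized Lebesgue measure. For $u:\mathbb O\to\mathbb R^k$, the gradient is a $k\times d$ matrix. The divergence acts on rows. We use Euclidean norms, and $\delta$ denotes the difference of two values.

Our processes depend on a parameter $r\in\mathbb O$, and we write $\mathbb E=\int_{\mathbb O}E[\,\cdot\,]\,dr$. The space $\mathbb M^2$ consists of the jointly measurable $\varphi$ such that $\varphi_t$ is $\mathcal F_t$-measurable and
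$$\|\varphi\|_2^2=\mathbb E\int_0^T|\varphi_t|^2dt<\infty.$$
Its subspace $\mathbb S^2$ consists of the continuous processes with $\mathbb E\sup_t|\varphi_t|^2<\infty$. For a pair $(y,Q)$ put
$$\|(y,Q)\|^2=\sup_t\mathbb E|y_t|^2+\|Q\|_2^2 .$$

The next lemma is [14, Theorem 1.1 and Lemma 1.3]. It applies for almost every $r$, and its estimates can be integrated in $r$.

**Lemma 2.1.** (a) *Let $f(t,y,q)$ and $g(t,y,q)$ be $\mathcal F_t$-measurable and belong to $\mathbb M^2$ at $(y,q)=0$. Suppose that $f$ is Lipschitz and*
$$|\delta g|^2\le C|\delta y|^2+\alpha|\delta q|^2,\qquad \alpha<1. \tag{2.1}$$
*For every square integrable $\mathcal F_T$-measurable terminal value, the equation $-dy=f\,dt+g\,d(B,V)-q\,dW$ has a unique solution in $\mathbb S^2\times\mathbb M^2$.*

(b) *Let $X$ be continuous with $E\sup_t|X_t|^2<\infty$ and $dX=b\,dt+\sigma\,dW+\tau\,d(B,V)$, where $X_t,b_t,\sigma_t,\tau_t$ are $\mathcal F_t$-measurable and square integrable. Then, for $\phi\in C^2$,*
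$$d\phi(X)=\phi'(X)\,dX+\tfrac12\operatorname{Tr}\big[\phi''(X)(\sigma\sigma^\top-\tau\tau^\top)\big]dt .$$
*If $\phi$ is quadratic, the stochastic integrals have mean zero.*

Let $\mathcal H$ be the space of random fields in $L^2(\Omega;C([0,T];L^2))\cap L^2(\Omega\times[0,T];H^1)$. Partial differential equations are understood in the weak sense, with solutions in $\mathcal H$. We need the following case of the Krylov–Rozovskii theorem [8].

**Lemma 2.2.** *Let $\beta$ be a Brownian motion. Let $a,f,h$ be progressively measurable functions of $(\omega,t,r,u,Q)$ that are Lipschitz in $(u,Q)$ and square integrable at $(u,Q)=0$. Suppose that*
$$2\langle\delta a,\delta Q\rangle-|\delta h|^2\ge c|\delta Q|^2-C|\delta u|^2,\qquad c>0 .$$
*Then the equation $du=(\operatorname{div}a+f)\,dt+h\,d\beta$, with $Q=\nabla u$ and given $u(0)\in L^2$, has a unique adapted solution in $\mathcal H$.*

*Every adapted $u\in\mathcal H$ that has such a differential, with square integrable fields $a,f,h$, satisfies*
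$$\tfrac d{dt}\mathbb E|u|^2=\mathbb E\big[2\langle u,f\rangle-2\langle\nabla u,a\rangle+|h|^2\big]. \tag{2.2}$$
*The same statements hold in reversed time, and with $H^1_0(D)$ in place of $H^1$ for an open set $D$.*

### 2.2 Problem formulation

For $R>0$ put
$$N_t=W_t+B_T-B_t,\qquad \Lambda_t=r+RN_t .$$
Both are $\mathcal F_t$-measurable. Since $dN=dW-dB$, Itô's formula for a function of $N$ has no second-order term.

For a random field $\Phi$ write $\Phi^\Lambda_t=\Phi(t,\Lambda_t)$. By translation invariance,
$$\mathbb E|\Phi^\Lambda_t|^2=\mathbb E|\Phi(t)|^2 . \tag{2.3}$$
Every square integrable process has the form $\Phi^\Lambda$ for a unique $\Phi$. We define
$$\Pi\Phi^\Lambda=(E[\Phi\mid V])^\Lambda .$$
At time $t$, this is the conditional expectation given $(\Lambda_t,V)$ under $dr\otimes P$.

**Backward systems.** For $\eta\in L^2(\mathbb O;\mathbb R^k)$ consider
$$-du=(\operatorname{div}a+f)\,dt+h\,dV,\qquad u(T)=\eta, \tag{2.4}$$
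with coefficients evaluated at $(t,r,u,\nabla u)$. We assume:

**(H1)** The coefficients $a,f,h$ are progressively measurable in reversed time for $(\mathcal F^V_{t,T})$, square integrable at $(u,Q)=0$, and $L$-Lipschitz in $(u,Q)$. For some $\mu>0$ and $M\ge0$,
$$2\langle\delta a,\delta Q\rangle-|\delta h|^2\ge2\mu|\delta Q|^2-M|\delta u|^2 .$$

With (2.4) we associate the BDSDE
$$-dy=f\,dt+(q-R^{-1}a)\,dB+h\,dV-q\,dW,\qquad y_T=\eta(\Lambda_T). \tag{2.5}$$
Its coefficients are evaluated at $(t,\Lambda_t,y_t,Q_t)$, where $Q=q/R$.

**Forward-backward systems.** Here $V$ is absent and the coefficients are deterministic. For $\mathbb R^k$-valued $m$ and $u$ consider
$$
\begin{cases}
\ \ \partial_tm=\operatorname{div}A+F, & m(0)=\xi(r,u(0)),\\
-\partial_tu=\operatorname{div}a+f, & u(T)=\eta(r,m(T)).
\end{cases}\tag{2.6}
$$
The coefficients $A,F,a,f$ are evaluated at $(t,r,U)$, where $U=(m,\nabla m,u,\nabla u)$. We write $(m,Z,u,Q)$ for the corresponding variable and assume:

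**(H2)** The functions $A,F,a,f,\xi,\eta$ are Borel, $L$-Lipschitz in the unknowns, and square integrable when the unknowns are zero.

**(H3)** For some $\mu>0$,
$$\langle\delta F,\delta u\rangle-\langle\delta A,\delta Q\rangle-\langle\delta f,\delta m\rangle+\langle\delta a,\delta Z\rangle\le-\mu(|\delta u|^2+|\delta Q|^2),$$
$$\langle\delta\xi,\delta u\rangle\le-\mu|\delta\xi|^2,\qquad\langle\delta\eta,\delta m\rangle\ge0 .$$
Moreover, $\langle\delta A,\delta Z\rangle\ge\mu|\delta Z|^2$ when only $Z$ varies.

In (H2) and (H3) we may and do take $\mu\le1$ and $L\ge2$. Set $R_0=(2L^2/\mu)^{1/2}$.

With (2.6) we associate the time-symmetric FBDSDE
$$
\begin{cases}
\ \ dx=F\,dt+(z-R^{-1}A)\,dW-z\,dB, & x_0=\xi(\Lambda_0,y_0),\\
-dy=f\,dt+(q-R^{-1}a)\,dB-q\,dW, & y_T=\eta(\Lambda_T,x_T).
\end{cases}\tag{2.7}
$$
Its coefficients are evaluated at $(t,\Lambda_t,\Theta_t)$, where
$$\Theta=(x,Z,y,Q)=(x,z/R,y,q/R).$$
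Solutions have $x,y\in\mathbb S^2$ and $z,q\in\mathbb M^2$. We put $\|\Theta\|=\|(x,Z)\|+\|(y,Q)\|$.

Our aim is to recover the solutions of (2.4) and (2.6) from those of (2.5) and (2.7). No Markov structure is imposed on the latter.

### 2.3 The Feynman–Kac formula

#### 2.3.1 Green's formula and transport along $\Lambda$

**Definition 2.1.** Let $x,y\in\mathbb S^2$ and $Z,Q,J^\pm,S^\pm\in\mathbb M^2$. We call $(x,Z,J^+,S^+)$ a *forward quadruple*, and $(y,Q,J^-,S^-)$ a *backward quadruple*, if respectively
$$
\begin{aligned}
dx&=S^+dt+(RZ-R^{-1}J^+)\,dW-RZ\,dB,\\
-dy&=S^-dt+(RQ-R^{-1}J^-)\,dB-RQ\,dW .
\end{aligned}
$$
We call $J^\pm$ the fluxes and $S^\pm$ the sources.

Reversing time and exchanging the two noises preserves the form of $\Lambda$ and exchanges the two kinds of quadruple. We use this symmetry throughout.

**Lemma 2.3.** *Forward and backward quadruples satisfy*
$$\tfrac d{dt}\mathbb E|x|^2=\mathbb E\big[2\langle x,S^+\rangle-2\langle Z,J^+\rangle+R^{-2}|J^+|^2\big], \tag{2.8}$$
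$$-\tfrac d{dt}\mathbb E|y|^2=\mathbb E\big[2\langle y,S^-\rangle-2\langle Q,J^-\rangle+R^{-2}|J^-|^2\big], \tag{2.9}$$
$$\tfrac d{dt}\mathbb E\langle x,y\rangle=\mathbb E\big[\langle S^+,y\rangle-\langle J^+,Q\rangle-\langle S^-,x\rangle+\langle J^-,Z\rangle\big]. \tag{2.10}$$

*Proof.* Apply Lemma 2.1(b). The second-order term in (2.8) is $|RZ-R^{-1}J^+|^2-|RZ|^2$, and (2.9) is symmetric. The second-order term in (2.10) is
$$\langle RZ-R^{-1}J^+,RQ\rangle-\langle RZ,RQ-R^{-1}J^-\rangle .$$
Expanding gives the result. ∎

With the $R^{-2}$ terms deleted, these are Green's formulas for $\partial_tm=\operatorname{div}J^++S^+$ and $-\partial_tu=\operatorname{div}J^-+S^-$, with $\nabla m,\nabla u$ in place of $Z,Q$.

**Lemma 2.4.** *Let $u\in\mathcal H$ and square integrable fields $J,S,H$ be adapted to $\mathcal F^B_{t,T}\vee\mathcal F^V_{t,T}$. Suppose that*
$$-du=(\operatorname{div}J+S)\,dt-R^{-1}J\,dB+H\,dV .$$
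*Then $y=u^\Lambda$ has a version in $\mathbb S^2$, and with $q=R(\nabla u)^\Lambda$,*
$$-dy=S^\Lambda dt+(q-R^{-1}J^\Lambda)\,dB+H^\Lambda dV-q\,dW .$$

*Proof.* Take the Fourier transform in $r$. It is unitary on $L^2(\mathbb O)$ and commutes with all the integrals. For almost every frequency $\kappa$,
$$d\hat u=-(i\hat J\kappa+\hat S)\,dt+R^{-1}\hat J\,dB-\hat H\,dV .$$
The transform of $\Phi^\Lambda_t$ is $e_t\hat\Phi(t,\kappa)$, where
$$e_t=\exp(iR\kappa\cdot N_t),\qquad de=iRe\,\kappa^\top(dW-dB).$$
By Lemma 2.1(b), the second-order term in $d(e\hat u)$ is
$$-(R^{-1}\hat J)(-iRe\kappa)\,dt=ie\hat J\kappa\,dt .$$
It cancels the divergence term. Hence
$$-d(e\hat u)=e\hat S\,dt+e\,(iR\hat u\kappa^\top-R^{-1}\hat J)\,dB+e\hat H\,dV-iRe\,\hat u\kappa^\top dW .$$
All integrands are square integrable in $(\omega,t,\kappa)$, so we may invert the transform. The resulting integrals provide the version in $\mathbb S^2$. ∎

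#### 2.3.2 Backward systems

A star on a coefficient means that it is evaluated along the solution of (2.4) or (2.6). For example, $a^*=a(t,r,u,\nabla u)$.

**Theorem 2.1.** *Assume (H1) and $R^2\ge L^2/\mu$. Then (2.5) satisfies the hypotheses of Lemma 2.1(a). Its unique solution has the following properties, where $u$ solves (2.4).*

(i) *We have $(y,Q)=(u^R,\nabla u^R)^\Lambda$, where $u^R$ is the unique solution, adapted to $\mathcal F^B_{t,T}\vee\mathcal F^V_{t,T}$, of*
$$-du^R=(\operatorname{div}a+f)\,dt-R^{-1}a\,dB+h\,dV,\qquad u^R(T)=\eta. \tag{2.11}$$
*Here the coefficients are evaluated at $(t,r,u^R,\nabla u^R)$.*

(ii) *If $a,f,h$ are affine in $(u,Q)$, then*
$$u(t,\Lambda_t)=\Pi y_t,\qquad R\,\nabla u(t,\Lambda_t)=\Pi q_t .$$
*The first identity holds for every $t$ and the second for almost every $t$.*

(iii) *In general,*
$$\|(y,Q)-(u,\nabla u)^\Lambda\|\le CR^{-1}\|a^*\|_2,$$
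*where $C$ depends only on $L,\mu,M,T$.*

*Proof.* Since $R^{-2}|\delta a|^2\le\mu(|\delta u|^2+|\delta Q|^2)$, assumption (H1) gives
$$2\langle\delta a,\delta Q\rangle-R^{-2}|\delta a|^2-|\delta h|^2\ge\mu|\delta Q|^2-(M+\mu)|\delta u|^2 . \tag{2.12}$$
For $g=(q-R^{-1}a,h)$ and $q=RQ$, the left side equals $|\delta q|^2-|\delta g|^2$. So (2.1) holds with $\alpha=1-\mu/R^2$.

Inequality (2.12) is also the hypothesis of Lemma 2.2 for (2.11). Thus $u^R$ exists. By Lemma 2.4, $(u^R,R\nabla u^R)^\Lambda$ solves (2.5). This proves (i).

For (ii), take $E[\,\cdot\mid V]$ in the weak form of (2.11). By independence, this annihilates the $dB$ integral and commutes with the $dt$ and $dV$ integrals. It also commutes with the gradient and with the affine coefficients. Therefore $E[u^R\mid V]$ is an $\mathcal F^V_{t,T}$-adapted solution of (2.4), and so it equals $u$. Now (ii) follows from (i).

For (iii), apply (2.2) in reversed time to $\delta u=u^R-u$:
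$$\mathbb E|\delta u(t)|^2=\mathbb E\int_t^T\big[2\langle\delta u,\delta f\rangle-2\langle\nabla\delta u,\delta a\rangle+|\delta h|^2+R^{-2}|a^*+\delta a|^2\big]ds .$$
We have
$$R^{-2}|a^*+\delta a|^2\le3R^{-2}|a^*|^2+\tfrac32\mu(|\delta u|^2+|\nabla\delta u|^2)$$
and $2\langle\delta u,\delta f\rangle\le\frac\mu4|\nabla\delta u|^2+C|\delta u|^2$. By (H1),
$$\mathbb E|\delta u(t)|^2+\frac\mu4\,\mathbb E\int_t^T|\nabla\delta u|^2ds\le C\,\mathbb E\int_t^T|\delta u|^2ds+3R^{-2}\|a^*\|_2^2 .$$
Gronwall's inequality and (2.3) give (iii). ∎

**Remark 2.1.** The correspondence can be reversed. Suppose that $g=(g^B,h)$ satisfies (2.1), and put $a(u,Q)=R^2Q-Rg^B(u,RQ)$. The identity following (2.12) shows that $a$ and $h(u,RQ)$ satisfy the inequality in (H1), with $2\mu=(1-\alpha)R^2$. The dependence of $g$ on $q$ is thus what produces the coupling in the principal part.

#### 2.3.3 Fully coupled systems

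In (2.7), the process $y$ can depend on the past of $W$ through $x$. Lemma 2.4 then no longer describes the solution. We use it to construct an approximate solution, and we prove a stability estimate that is uniform in $R$.

A *perturbation* $e$ of (2.7) consists of four processes in $\mathbb M^2$, added to $A,F,a,f$, and two square integrable random variables, added to $\xi,\eta$. These two variables are $\mathcal F_0$- and $\mathcal F_T$-measurable respectively. We write $\|e\|_2$ for the $L^2$ norm of $e$.

**Lemma 2.5.** *Assume (H2), (H3) and $R\ge R_0$. For each $e$, the perturbed system has a unique solution $\Theta[e]$, and*
$$\|\Theta[e]-\Theta[e']\|\le C\|e-e'\|_2, \tag{2.13}$$
*where $C$ depends only on $L,\mu,T$. The same holds for (2.6) with deterministic perturbations.*

*Proof.* Consider two solutions and put $\varepsilon=\|e-e'\|_2$. Apply (2.10) to their difference and use (H3), including its conditions on $\xi$ and $\eta$. This gives
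$$\mathcal D:=\|\delta y\|_2^2+\|\delta Q\|_2^2+\mathbb E|\delta\xi|^2\le C\varepsilon\|\delta\Theta\| .$$
Next,
$$\langle\delta A,\delta Z\rangle\ge\mu|\delta Z|^2-L|\delta Z|(|\delta x|+|\delta y|+|\delta Q|),\qquad 2R^{-2}|\delta A|^2\le\mu|\delta\Theta|^2 .$$
So (2.8) and the inequalities of Young and Gronwall give
$$\|(\delta x,\delta Z)\|^2\le C(\mathcal D+\varepsilon^2).$$
By (2.9) and the Lipschitz bounds, $\sup_t\mathbb E|\delta y_t|^2$ satisfies the same estimate. Hence $\|\delta\Theta\|^2\le C\varepsilon\|\delta\Theta\|+C\varepsilon^2$. This proves (2.13) and uniqueness.

For existence, let $\Gamma_1=(A,F,a,f,\xi,\eta)$ and
$$\Gamma_0=(Z+Q,\,-u,\,Q,\,0,\,0,\,0).$$
Each $\Gamma_\lambda=(1-\lambda)\Gamma_0+\lambda\Gamma_1$, $0\le\lambda\le1$, satisfies (H2) and (H3) with the same constants. For $\Gamma_0$ and any perturbation, Lemma 2.1(a) solves first the backward equation and then, by symmetry, the forward one.

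Suppose that the system for $\Gamma_\lambda$ is solvable for every perturbation, with solution map $\Theta_\lambda$. Given $e$, consider the map
$$e'\mapsto e+\rho\,(\Gamma_1-\Gamma_0)(\Theta_\lambda[e']).$$
By (2.13), it is a contraction for $0\le\rho\le\rho_0(L,\mu,T)$. Its fixed point yields a solution for $\Gamma_{\lambda+\rho}$ with perturbation $e$. Finitely many steps reach $\lambda=1$.

For (2.6), use Green's formulas in place of Lemma 2.3. The system for $\Gamma_0$ then consists of two heat equations. ∎

Let $\mathcal X$ be the Hilbert space of deterministic quadruples $X=(m,\nabla m,J,S)$, with all entries in $L^2([0,T]\times\mathbb O)$, such that $\partial_tm=\operatorname{div}J+S$. The map $X\mapsto m$ is bounded into $C([0,T];L^2)$.

**Lemma 2.6.** *Let $X\in\mathcal X$. For $2\le R\le\infty$, let $n^R$ solve*
$$dn=\Delta n\,dt-(J+R^{-1}\nabla n)\,dW,\qquad n(0)=0 . \tag{2.14}$$
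*For finite $R$, the process*
$$\mathcal L_RX=X^\Lambda+R^{-1}(n^R,\nabla n^R,\nabla n^R,0)^\Lambda$$
*is a forward quadruple. Moreover, with an absolute constant $C$,*
$$\|(n^R,\nabla n^R)\|\le C\|J\|_2,\qquad\|(n^R-n^\infty,\nabla n^R-\nabla n^\infty)\|\le CR^{-1}\|J\|_2 .$$

*Proof.* Lemma 2.2 gives $n^R$. The field $\tilde m=m+n^R/R$ satisfies
$$d\tilde m=(\operatorname{div}\tilde J+S)\,dt-R^{-1}\tilde J\,dW,\qquad\tilde J=J+R^{-1}\nabla n^R .$$
The time reversal of Lemma 2.4 proves the first assertion.

The first bound follows from (2.2) and $|\tilde J|^2\le2|J|^2+\frac12|\nabla n^R|^2$. For the second, apply (2.2) to $n^R-n^\infty$. This field solves a heat equation with noise $-R^{-1}\nabla n^R\,dW$. ∎

Symmetrically, a solution of $-\partial_tu=\operatorname{div}J+S$ gives a backward quadruple. Its corrector $w^R$ solves
$$-dw=\Delta w\,dt-(J+R^{-1}\nabla w)\,dB,\qquad w(T)=0 . \tag{2.15}$$

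**Theorem 2.2.** *Assume (H2), (H3) and $R\ge R_0$. Then (2.6) and (2.7) have unique solutions $U$ and $\Theta^R$, and*
$$\|\Theta^R-U^\Lambda\|\le CR^{-1}\big(\|A^*\|_2+\|a^*\|_2\big),$$
*where $C$ depends only on $L,\mu,T$. If $(A^*,a^*)\ne0$, there is $c>0$ such that $\|\Theta^R-U^\Lambda\|\ge c/R$ for all $R\ge R_0$.*

*Proof.* Existence and uniqueness follow from Lemma 2.5. Apply Lemma 2.6 to $(m,\nabla m,A^*,F^*)$, and its backward version to $(u,\nabla u,a^*,f^*)$. Let $\tilde\Theta$ consist of the first two entries of the two resulting quadruples.

The process $\tilde\Theta$, its fluxes and its sources differ from $U^\Lambda$ and the starred coefficients along $\Lambda$ by at most $CR^{-1}(\|A^*\|_2+\|a^*\|_2)$. By the Lipschitz condition, $\tilde\Theta$ solves (2.7) with a perturbation of this size. The upper bound follows from (2.13).

For the lower bound, we may assume by symmetry that $A^*\ne0$. Choose a unit vector $v\in\mathbb R^d$ and $\zeta\in C_c^\infty((0,T)\times\mathbb O;\mathbb R^k)$ such that
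$$c_0=\iint\langle A^*v,\zeta\rangle\,dr\,dt>0 .$$
By Lemma 2.1(b), the following is a backward quadruple:
$$\Big((v\cdot N)\zeta^\Lambda,\ \ (v\cdot N)(\nabla\zeta)^\Lambda+R^{-1}\zeta^\Lambda v^\top,\ \ 0,\ \ -(v\cdot N)(\partial_t\zeta)^\Lambda\Big).$$
Pair it with the forward equation of (2.7), using (2.10). We obtain
$$R^{-1}\mathbb E\int_0^T\langle Av,\zeta^\Lambda\rangle dt=\mathbb E\int_0^T(v\cdot N)\big[\langle F,\zeta^\Lambda\rangle-\langle A,(\nabla\zeta)^\Lambda\rangle+\langle x,(\partial_t\zeta)^\Lambda\rangle\big]dt .$$

For a deterministic integrable field $\Phi$ we have $\mathbb E[(v\cdot N_t)\Phi^\Lambda_t]=0$. On the right side we may therefore subtract $(F^*,A^*,m)^\Lambda$ from $(F,A,x)$. Since $E(v\cdot N_t)^2=T$, that side is at most $C_\zeta\|\Theta^R-U^\Lambda\|$, with $C_\zeta$ independent of $R$. The left side is at least $R^{-1}(c_0-C_\zeta\|\Theta^R-U^\Lambda\|)$. As $R\ge1$, we get $\|\Theta^R-U^\Lambda\|\ge c_0/(2C_\zeta R)$. ∎

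**Remark 2.2.** The proof of the lower bound uses only the Lipschitz condition. Its backward version shows that the order $1/R$ in Theorem 2.1(iii) is also attained whenever the system is deterministic and $a^*\ne0$.

#### 2.3.4 The fluctuation equation

Suppose that the coefficients of (2.6) are differentiable in the unknowns. A prime denotes the derivative along $U$. For a $d$-dimensional Brownian motion $\gamma$, consider
$$
\begin{cases}
\ \ dn=[\operatorname{div}(A'\Xi)+F'\Xi]\,dt-A^*d\gamma, & n(0)=\xi'w(0),\\
-dw=[\operatorname{div}(a'\Xi)+f'\Xi]\,dt-a^*d\gamma, & w(T)=\eta'n(T),
\end{cases}\tag{2.16}
$$
where $\Xi=(n,\nabla n,w,\nabla w)$. The stochastic integrals have deterministic integrands. The solution is allowed to depend on the whole path of $\gamma$.

Such a field can still be evaluated in an $\mathcal F_t$-measurable way. Let $\gamma^t$ be the Brownian motion that has the increments of $W$ on $[0,t]$ and those of $B$ on $[t,T]$. For a field $\Phi(t,r;\gamma)$ put
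$$[\Phi]_t=\Phi(t,\Lambda_t;\gamma^t).$$
As in (2.3), this operation is an $L^2$ isometry at each time.

**Theorem 2.3.** *Assume (H2), (H3) and the above differentiability. Then (2.16) has a unique solution with $n,w\in\mathcal H$. This solution is centered Gaussian, and*
$$\lim_{R\to\infty}\big\|R(\Theta^R-U^\Lambda)-[\Xi]\big\|=0 .$$

*Proof. Step 1: solution of (2.16).* Let $n^\infty$ and $w^\infty$ solve (2.14) and (2.15) with $R=\infty$, with fluxes $A^*$ and $a^*$ respectively, and with $\gamma$ as the noise in both. Subtracting them from $n$ and $w$ removes the stochastic integrals. What remains is the linearization of (2.6), with a perturbation that is a bounded linear function of $(n^\infty,w^\infty)$.

The linearized coefficients satisfy (H2) and (H3), being limits of difference quotients. Apply the deterministic part of Lemma 2.5 path by path. This gives existence, uniqueness and the Gaussian property. In particular,
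$$X^1=\big(n-n^\infty,\ \nabla(n-n^\infty),\ A'\Xi-\nabla n^\infty,\ F'\Xi\big)$$
is a square integrable $\mathcal X$-valued function of $\gamma$.

*Step 2: approximation by quadruples.* Let $X$ be any square integrable $\mathcal X$-valued function of $\gamma$. Let $d_R(X)$ be the distance from $[X]$ to the linear space of forward quadruples, in the norm $\|(x,Z)\|+\|J\|_2+\|S\|_2$. We claim that $d_R(X)\to0$.

The functions $d_R$ are seminorms, bounded uniformly in $R$. By density, it suffices to treat $X=\phi(\gamma)X_0$, where $X_0\in\mathcal X$ and
$$\phi(\gamma)=\Phi\Big(\int_0^T\ell\,d\gamma\Big),$$
with $\Phi\in C_b^2$ and $\ell$ a bounded deterministic matrix function.

The process $t\mapsto\int_0^T\ell\,d\gamma^t$ has differential $\ell\,(dW-dB)$. Hence $\phi_t=\phi(\gamma^t)$ satisfies $d\phi_t=\sigma_t^\top(dW-dB)$ with $\sigma$ bounded. Write $\mathcal L_RX_0=(x,Z,J,S)$. By the product rule,
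$$\big(\phi x,\ \ \phi Z+R^{-1}x\sigma^\top,\ \ \phi J,\ \ \phi S-R^{-1}J\sigma\big)$$
is a forward quadruple. By Lemma 2.6, its distance from $[X]$ is $O(1/R)$. This proves the claim. The backward statement is symmetric.

*Step 3: conclusion.* Take the two quadruples used for the upper bound in Theorem 2.2. Add to them $R^{-1}$ times the quadruples that Step 2 provides for $X^1$ and its backward counterpart. Call the resulting state $\bar\Theta$.

The field $n^\infty(t)$ uses only increments before $t$, and $w^\infty(t)$ uses only increments after $t$. On the path $\gamma^t$ they are therefore the solutions driven by $W$ and by $B$. Lemma 2.6 now gives
$$\bar\Theta=U^\Lambda+R^{-1}[\Xi]+o(R^{-1}).$$
Likewise, the forward flux and source are
$$(A^*)^\Lambda+R^{-1}[A'\Xi]+o(R^{-1}),\qquad(F^*)^\Lambda+R^{-1}[F'\Xi]+o(R^{-1}),$$
and the backward ones have the same form.

By dominated convergence,
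$$R\big(A(U+R^{-1}\Xi)-A^*\big)\to A'\Xi\quad\text{in }L^2 .$$
The same holds for $F,a,f,\xi,\eta$. Since $[\,\cdot\,]$ is an isometry and the coefficients are Lipschitz, $\bar\Theta$ solves (2.7) with a perturbation of norm $o(R^{-1})$. Estimate (2.13) completes the proof. ∎

#### 2.3.5 The general case

We now drop (H2) and (H3), and evaluate the coefficients at $(t,\Lambda_t,\Pi\Theta_t)$:
$$
\begin{cases}
\ \ dx=F\,dt+(\Pi z-R^{-1}A)\,dW-z\,dB, & x_0=\xi(\Lambda_0,\Pi y_0),\\
-dy=f\,dt+(\Pi q-R^{-1}a)\,dB-q\,dW, & y_T=\eta(\Lambda_T,\Pi x_T).
\end{cases}\tag{2.17}
$$
For both (2.6) and (2.17), square integrability of the coefficients along a solution is now part of the definition of a solution.

**Theorem 2.4.** *Let the coefficients be deterministic Borel functions and let $R>0$. The relation $\Pi\Theta=U^\Lambda$ is a bijection between the solutions of (2.17) and those of (2.6). In particular, under (H2) and (H3), equation (2.17) has a unique solution.*

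*Proof.* For deterministic square integrable fields $G,S,\eta_0$, consider
$$-dy=S^\Lambda dt+G^\Lambda dB-q\,dW,\qquad y_T=\eta_0(\Lambda_T). \tag{2.18}$$
This is (2.5) for the affine flux $R^2Q-RG$, which has $L=\mu=R^2$. By Theorem 2.1(ii), its unique solution satisfies $\Pi(y,Q)=(u,\nabla u)^\Lambda$, where
$$-\partial_tu=\operatorname{div}(R^2\nabla u-RG)+S,\qquad u(T)=\eta_0 . \tag{2.19}$$
The forward equation has the symmetric property.

If $\Theta$ solves (2.17), its two equations have these forms. Hence $\Pi\Theta=U^\Lambda$ for some $U=(m,\nabla m,u,\nabla u)$. Moreover,
$$G=R\nabla u-R^{-1}a(U),\qquad S=f(U),\qquad\eta_0=\eta(m(T)).$$
With these values, (2.19) is the second equation of (2.6). The first follows by symmetry.

Conversely, let $U$ solve (2.6). Define $G,S,\eta_0$ by the last display, and solve (2.18) and its forward counterpart. The function $u$ solves the heat equation (2.19), whose solution is unique, and the same is true of $m$. Thus $\Pi\Theta=U^\Lambda$, and $\Theta$ solves (2.17). Uniqueness for (2.18) shows that $U$ determines $\Theta$. ∎

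## 3 Applications

### 3.1 The Dirichlet problem

Let $\mathbb O=\mathbb R^d$, let $D$ be a bounded Lipschitz domain, and put $\varrho=\operatorname{dist}(\cdot,\partial D)$. We consider (2.4) in $D$, without $V$ and with zero boundary values. Fields and coefficients are extended by zero outside $D$.

**Definition 3.1.** A *Dirichlet solution* of (2.5) is a pair $(y,Q)$ in $\mathbb M^2$ with the following properties.

1. It vanishes when $\Lambda_t\notin D$, and $y/\varrho(\Lambda)\in\mathbb M^2$.
2. For each $\chi\in C_c^\infty(D)$, evaluated at $\Lambda$,
$$\big(\chi y,\ \ \chi Q+y\nabla\chi^\top,\ \ \chi a,\ \ \chi f-a\nabla\chi\big)$$
has a version that is a backward quadruple with terminal value $(\chi\eta)(\Lambda_T)$.

Here $\nabla\chi$ is a column vector. The second property is what the product rule gives when (2.5) holds while $\Lambda$ is in $D$.

**Theorem 3.1.** *Assume (H1) in $D$, $\eta\in L^2(D)$ and $R^2\ge L^2/\mu$. There is a unique Dirichlet solution. Assertions (i)–(iii) of Theorem 2.1 hold for it, with $u$ and $u^R$ taking values in $H_0^1(D)$.*

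*Proof.* Solve (2.11) in $H_0^1(D)$ by Lemma 2.2, and put $(y,Q)=(u^R,\nabla u^R)^\Lambda$. Hardy's inequality $\|v/\varrho\|_{L^2}\le C_D\|\nabla v\|_{L^2}$ on $H_0^1(D)$ gives the first property. Lemma 2.4 applied to $\chi u^R$ gives the second. The proofs of (ii) and (iii) are unchanged.

For uniqueness, apply (2.9) to the localized difference of two solutions:
$$
\begin{aligned}
\mathbb E|\chi\,\delta y_t|^2={}&\mathbb E\int_t^T\chi^2\big[2\langle\delta y,\delta f\rangle-2\langle\delta Q,\delta a\rangle+R^{-2}|\delta a|^2\big]ds\\
&-4\,\mathbb E\int_t^T\chi\,\langle\delta y,\delta a\nabla\chi\rangle\,ds .
\end{aligned}
$$
Choose $0\le\chi_j\le1$ with $\chi_j\to1$ in $D$ and $|\nabla\chi_j|\le C\varrho^{-1}1_{\{\varrho<1/j\}}$. The last term tends to zero, since $\delta y/\varrho(\Lambda)$ and $\delta a$ lie in $\mathbb M^2$. Then (2.12) and Gronwall's inequality give $\delta y=0$ and $\delta Q=0$. ∎

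### 3.2 Elasticity and complex coefficients

Let $k=d$ and write $Q^s=(Q+Q^\top)/2$. The parabolic system of linear elasticity is
$$-\partial_tu=\operatorname{div}\big(\mathsf C(t,r)(\nabla u)^s\big).$$
Here $\mathsf C$ is a bounded measurable field of linear maps on symmetric matrices, with $\langle\mathsf CS,S\rangle\ge2\mu|S|^2$.

This flux does not satisfy (H1) when $d\ge2$. However, $(\operatorname{div}u)I-(\nabla u)^\top$ has zero divergence. We may therefore use the flux
$$a(Q)=\mathsf CQ^s+\mu\big((\operatorname{Tr}Q)I-Q^\top\big).$$
Since $2|Q^s|^2=|Q|^2+\langle Q^\top,Q\rangle$, we get
$$\langle a(Q),Q\rangle\ge\mu|Q|^2+\mu(\operatorname{Tr}Q)^2 .$$
Theorems 2.1(ii) and 3.1 thus give an exact formula for every such anisotropic, inhomogeneous medium. It holds in the whole space, on the torus, and in a clamped Lipschitz domain.

Complex equations are covered by identifying $\mathbb C$ with $\mathbb R^2$.

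**Example 3.1.** On $\mathbb T^1$, let $a(Q)=cQ$ with $\operatorname{Re}c>0$, let $f=0$, and let $\eta(r)=e^{i\kappa r}$. With $\tau=T-t$, a solution of (2.5) is
$$y_t=e^{i\kappa\Lambda_t-c\kappa^2\tau}\exp\Big(-\frac{ic\kappa}R(B_T-B_t)+\frac{c^2\kappa^2}{2R^2}\tau\Big),\qquad q_t=iR\kappa\,y_t .$$
The last exponential has mean one. Hence $\Pi y_t=e^{i\kappa\Lambda_t-c\kappa^2\tau}$, as in Theorem 2.1(ii). Also,
$$\mathbb E|y_t|^2=\exp\big(-(2\operatorname{Re}c-|c|^2/R^2)\kappa^2\tau\big).$$
For $t<T$, this is bounded in $\kappa$ exactly when $R^2\ge|c|^2/(2\operatorname{Re}c)$. So the threshold $L^2/\mu$ in Theorem 2.1 cannot be lowered by more than a factor of two.

**Example 3.2.** Theorem 2.1(ii) does not extend to nonlinear coefficients. On $\mathbb T^1$, take $a(Q)=Q+1$, $f(u)=\sqrt{1+u^2}-1$ and $\eta=0$. Then $u=0$. The field $u^R$ is constant in space and satisfies $-du^R=f(u^R)\,dt-R^{-1}dB$. Hence
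$$Eu^R(0)=E\int_0^Tf(u^R)\,dt>0 .$$

### 3.3 Linear-quadratic control with initial-terminal state constraints

Let $\mathbb O=\mathbb T^d$. Let $\mathsf a(t,r)$ be bounded and measurable, with $\langle\mathsf aQ,Q\rangle\ge\mu|Q|^2$. Let $K,K'\subset\mathbb R^k$ be nonempty, closed and convex, and let $u_d,\psi$ be square integrable.

The deterministic problem is to choose $c=(v,\eta)$, with values in $K\times K'$, that minimizes
$$\mathcal J(c)=\frac12\iint\big(|u-u_d|^2+|\nabla u|^2+|v|^2\big)\,dr\,dt+\frac12\int|\eta|^2dr$$
subject to
$$-\partial_tu=\operatorname{div}(\mathsf a\nabla u)+v,\qquad u(T)=\eta,\qquad\int\langle\psi,u(0)\rangle\,dr=b .$$

Its doubly stochastic counterpart has the form studied in [6, Section 3.2]. The controls are a $K$-valued process $v\in\mathbb M^2$ and a $K'$-valued square integrable $\mathcal F_T$-measurable variable $\eta$. The state equation and the constraint are
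$$-dy=v\,dt+(I-R^{-2}\mathsf a^\Lambda)q\,dB-q\,dW,\qquad y_T=\eta,\qquad\mathbb E\langle\psi(\Lambda_0),y_0\rangle=b .$$
The cost is
$$\mathcal J_R(c)=\tfrac12\big(\|y-u_d^\Lambda\|_2^2+\|q/R\|_2^2+\|c\|^2\big),\qquad\|c\|^2=\|v\|_2^2+\mathbb E|\eta|^2 .$$

**Theorem 3.2.** *Suppose that $b$ is an interior point of the set of constraint values attainable in the deterministic problem. For all large $R$, both problems have unique optimal controls $c^*$ and $\hat c^R$, and*
$$\|\hat c^R-(c^*)^\Lambda\|=O(R^{-1}),\qquad\mathcal J_R(\hat c^R)=\mathcal J(c^*)+O(R^{-2}).$$

*Proof.* The deterministic cost is continuous, coercive and strictly convex, so $c^*$ exists and is unique. By Theorem 2.1(ii), the control $\bar c=(c^*)^\Lambda$ satisfies the stochastic constraint exactly. Hence $\hat c^R$ exists and is unique as well.

The deterministic value is a finite convex function of the constraint level near $b$. So there is $\nu\in\mathbb R$ such that $c^*$ minimizes $\mathcal J+\nu\int\langle\psi,u(0)\rangle\,dr$ without the equality constraint. Put
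$$\mathcal K_R(c)=\mathcal J_R(c)+\nu\,\mathbb E\langle\psi(\Lambda_0),y_0\rangle .$$

Let $\operatorname{pr}$ denote the nearest-point projection. Consider (2.6) and (2.7) with
$$A=\mathsf a^\top Z+Q,\quad F=u_d-u,\quad a=\mathsf aQ,\quad f=\operatorname{pr}_Km,\quad\xi=-\nu\psi,\quad\eta=\operatorname{pr}_{K'}m .$$
Projections are monotone and Lipschitz, so (H2) and (H3) hold. From the solution of (2.7) define
$$p^R=(x,x_T),\qquad c^R=(\operatorname{pr}_Kx,\operatorname{pr}_{K'}x_T).$$

Let $c$ be any control, and let $(\delta y,\delta Q)$ be the difference between the states for $c$ and $c^R$. Applying (2.10) to $\langle x,\delta y\rangle$ gives
$$\mathcal K_R(c)-\mathcal K_R(c^R)=(c^R-p^R,\,c-c^R)+\tfrac12\big(\|c-c^R\|^2+\|\delta y\|_2^2+\|\delta Q\|_2^2\big). \tag{3.1}$$
The inner product is nonnegative by the projection inequality. The deterministic version of (3.1) shows that $c^*=(\operatorname{pr}_Km,\operatorname{pr}_{K'}m(T))$.

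Take $c=\bar c$ in (3.1), and put $\bar p=(m,m(T))^\Lambda$. By Theorems 2.1(iii) and 2.2, the differences $\bar p-p^R$, $\bar c-c^R$, $\delta y$ and $\delta Q$ are all $O(R^{-1})$. Since $(\bar c-\bar p,\bar c-c^R)\le0$,
$$(c^R-p^R,\,\bar c-c^R)\le(c^R-p^R-\bar c+\bar p,\ \bar c-c^R)=O(R^{-2}).$$
Both $\hat c^R$ and $\bar c$ satisfy the constraint. Therefore
$$\mathcal K_R(c^R)\le\mathcal K_R(\hat c^R)\le\mathcal K_R(\bar c)\le\mathcal K_R(c^R)+O(R^{-2}).$$
By (3.1), $\|\hat c^R-c^R\|=O(R^{-1})$, which proves the first estimate.

The same inequalities give $\mathcal J_R(\hat c^R)=\mathcal J_R(\bar c)+O(R^{-2})$. Let $(y,Q)$ be the state for $\bar c$. By Theorem 2.1(ii), the difference $(y,Q)-(u,\nabla u)^\Lambda$ is orthogonal to all functions of $(t,\Lambda_t)$. Thus
$$\mathcal J_R(\bar c)=\mathcal J(c^*)+\tfrac12\|y-u^\Lambda\|_2^2+\tfrac12\|Q-(\nabla u)^\Lambda\|_2^2=\mathcal J(c^*)+O(R^{-2}),$$
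which proves the second estimate. ∎
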